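\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}[section]

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A short proof of the first-order bound on\\ Wasserstein adversarial accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversarial attack raises the loss of a classifier and lowers its accuracy. Bai, He, Jiang and Ob\l\'oj (2023) bounded the second effect by the first, to first order, for attacks in a small Wasserstein ball. We give a short and self-contained proof of their theorem. Their tower-like property for worst-case expectations is replaced by the law of total expectation, applied to a single attack. The sensitivity expansion which they import is proved directly from the H\"older and Markov inequalities and dominated convergence. Our argument needs their assumption on conditional distributions only along one nearly optimal attack, and only in the $1$-Wasserstein distance. This matters: we show that the original assumption, imposed on the whole ball, is never satisfied. The weaker one holds for empirical measures, and in examples showing that the constant in the bound is optimal.
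\end{abstract}

\section{Introduction}

Classifiers are judged by their accuracy but analysed through a loss, since the loss has useful gradients and the accuracy does not. This is especially visible for adversarial attacks \citep{GSS15}. In the \emph{distributional} threat model of \citet{SJ17} and \citet{SND18}, an attacker may replace the data distribution by any other within Wasserstein distance $\delta$. The resulting increase of the loss can be estimated from one gradient per image, and one would like to convert this estimate into a statement about accuracy.

The main theorem of \citet[Theorem 5.1]{BHJO23} provides such a conversion. Up to $o(\delta)$, the drop in accuracy is at most the increase in worst-case loss divided by the gap between the mean losses of misclassified and correctly classified images. Their proof goes through an asymptotic formula for the worst-case loss in terms of two further, conditional, worst-case problems. Our observation is that no such formula is needed. The attack which minimizes the accuracy is itself a competitor in the maximization of the loss, and computing its loss gives the bound.

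This note makes three contributions. \textbf{1)} We derive the accuracy bound from a one-line identity (Appendix~\ref{ap-acc}). \textbf{2)} We prove the underlying expansion of the worst-case loss by one elementary argument for all norms and all Wasserstein orders $1<p\le\infty$ (Appendix~\ref{ap-sens}). These two appendices are the whole proof, and they quote no result from optimal transport or robust optimization. \textbf{3)} We weaken the hypothesis of the theorem. We show that the original hypothesis cannot hold, a fact our proof does not use, and that the weaker one can.

\section{Related Work}

\paragraph{The Original Proof.}
\citet[Proposition 5.2 and Appendix A]{BHJO23} introduce the worst-case losses conditional on correct and on incorrect classification. They select near-optimizers of three problems and splice them into a fourth measure. Two optimal couplings and the triangle inequality place this measure in a slightly larger ball, and a result of \citet{BDOW21} on sensitivity at positive radius brings them back to the original ball. A second result of that paper supplies the first-order approximations. Of this argument we retain only the splitting of an expectation over correctly classified and misclassified images. We know of no other proof of their theorem.

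\paragraph{Sensitivity of Distributionally Robust Optimization (DRO).}
The gradient-norm expansion of the worst-case loss is known; see \citet{GCK24} for empirical measures and \citet{BDOW21} for general ones. Nonsmooth losses are treated by \citet{NS22}, and mass on the boundary of the domain by \citet{LSS26}. We claim no novelty for the expansion or for the tools behind it. Our lower bound uses the gradient perturbation of \citet{BDOW21}. Our upper bound uses local slopes of the loss, an idea found in \citet{GCK24} and \citet{NS22}.

\paragraph{Accuracy via Margins.}
Worst-case accuracy can also be expressed through distances to the decision boundary, with no reference to a loss \citep{HW23}. \citet{LDNC25} build attacks on this description, and show that worst-case loss and worst-case accuracy can rank classifiers in opposite orders. \citet{YL26} extend it to attackers who also reweight the data, and derive power laws for small budgets.

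\section{Preliminaries}

\paragraph{Classifier and Loss.}
We follow the notation of \citet{BHJO23}. Let $P$ be a probability measure on $\cX\times\cY$, where $\cX=[0,1]^n$ and $\cY=\{1,\dots,m\}$. A network $f:\cX\to\bbR^m$ is correct on the Borel set
\[
S=\{(x,y): f(x)_y>f(x)_i\text{ for all }i\ne y\},
\]
and its clean accuracy is $A=P(S)$. Its loss at $(x,y)$ is $J(x,y)$. The network parameters are fixed and omitted from the notation.

\paragraph{Threat Model.}
Fix a norm $\|\cdot\|$ on $\bbR^n$ with dual $\|\cdot\|_*$. Fix $1<p\le\infty$, and let $q\in[1,\infty)$ be the conjugate exponent. Put $d((x,y),(x',y'))=\|x-x'\|$ if $y=y'$, and $d=\infty$ otherwise. The distance $\cW_p(P,Q)$ is the infimum of $\|d\|_{L^p(\pi)}$ over couplings $\pi$ of $P$ and $Q$. We define $\cW_1$ in the same way, so that $\cW_1\le\cW_p$. With $B_\delta(P)=\{Q:\cW_p(P,Q)\le\delta\}$, the adversarial loss, adversarial accuracy and relative accuracy are
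\[
V(\delta)=\sup_{Q\in B_\delta(P)}\E_Q[J],\qquad
A_\delta=\inf_{Q\in B_\delta(P)}Q(S),\qquad
\cR_\delta=A_\delta/A .
\]
All asymptotic statements refer to $\delta\downarrow0$.

\section{Wasserstein Distributional Robustness: the adversarial loss}

\begin{asmp}\label{asmp-lip}
For some $L>0$, the loss $J$ is $L$-Lipschitz with respect to $d$.
\end{asmp}

\paragraph{The Gradient Attack.}
Fix a Borel map $h$ with $\|h(v)\|\le1$ and $\la h(v),v\ra=\|v\|_*$, for instance $h=\operatorname{sgn}$ for the $l_\infty$-norm. Set
\[
\Upsilon=\bigl(\E_P\|\nabla_xJ\|_*^q\bigr)^{1/q},\qquad
T=h(\nabla_xJ)\,\|\Upsilon^{-1}\nabla_xJ\|_*^{q-1},
\]
with $0^0=1$, and with $T=0$ if $\Upsilon=0$. The attack of \citet{BHJO23} moves $x$ to $x+\delta T(x,y)$. These formulas presuppose that the gradient exists and that the step can be taken. Whenever they appear, we therefore understand that for $P$-almost every $(x,y)$:
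\begin{enumerate}[(a)]
\item $J(x',y)=J(x,y)+\la\nabla_xJ(x,y),x'-x\ra+o(\|x'-x\|)$ as $x'\to x$ in $\cX$;
\item $x+\delta T(x,y)\in\cX$ for all $\delta$ below a positive threshold, which may depend on $(x,y)$.
\end{enumerate}
By convexity, (b) holds as soon as the attack defines a measure on $\cX\times\cY$ for one $\delta>0$. It is also automatic at interior points. The partial derivatives of a Lipschitz function are bounded, so $\Upsilon$ is finite and $T$ is bounded.

Let $x_\delta=x+\delta T(x,y)$ if this point lies in $\cX$, and $x_\delta=x$ otherwise. Let $Q_\delta$ be the law of $(x_\delta,y)$ under $P$. This is the measure $Q_\delta$ of \citet{BHJO23} whenever theirs is carried by $\cX\times\cY$.\footnote{Clipping to the cube instead changes $\E_{Q_\delta}[J]$ by $O(\delta)P(x+\delta T\notin\cX)=o(\delta)$. If attacks may leave the cube and $J$ is Lipschitz on $\bbR^n\times\cY$, then Appendices~\ref{ap-acc} and~\ref{ap-sens} apply verbatim with $\cX=\bbR^n$, and (b) is void.}

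\paragraph{First-Order Expansion.}
The next statement is Theorem 4.1 of \citet{BHJO23}, who deduce it from \citet{BDOW21}. We prove it directly in Appendix~\ref{ap-sens}.

\begin{thm}\label{thm-sens}
Under Assumption~\ref{asmp-lip}, both $V(\delta)$ and $\E_{Q_\delta}[J]$ are equal to $V(0)+\delta\Upsilon+o(\delta)$.
\end{thm}

\section{Performance Bounds}

\paragraph{From Loss to Accuracy.}
For $0<A<1$, write $C(0)=\E_P[J|S]$ and $W(0)=\E_P[J|S^c]$. Since $V(0)=AC(0)+(1-A)W(0)$,
\begin{equation}\label{eq-gap}
W(0)-V(0)=A\bigl(W(0)-C(0)\bigr).
\end{equation}
For $0<Q(S)<1$, we measure how far $Q$ moves the two conditional distributions by
\[
\eta_p(Q)=\cW_p\bigl(Q(\cdot|S),P(\cdot|S)\bigr)+\cW_p\bigl(Q(\cdot|S^c),P(\cdot|S^c)\bigr),
\]
and we define $\eta_1$ likewise. The hypothesis of \citet[Assumption 5.1]{BHJO23} is the following.

\begin{asmp}\label{asmp-all}
For small $\delta$, every $Q\in B_\delta(P)$ has $0<Q(S)<1$, and $\sup_{Q\in B_\delta(P)}\eta_p(Q)=o(\delta)$.
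\end{asmp}

Equivalently, $\eta_p(Q)=o(\delta)$ however $Q\in B_\delta(P)$ is chosen for each $\delta$. We need only one choice, and only $\eta_1$.

\begin{asmp}\label{asmp-one}
We have $0<A<1$, and for small $\delta$ there is $Q^\star_\delta\in B_\delta(P)$ with $0<Q^\star_\delta(S)<1$ such that
\[
Q^\star_\delta(S)=A_\delta+o(\delta)\qquad\text{and}\qquad\eta_1(Q^\star_\delta)=o(\delta).
\]
\end{asmp}

Assumption~\ref{asmp-all} implies Assumption~\ref{asmp-one}: take any $Q^\star_\delta\in B_\delta(P)$ with $Q^\star_\delta(S)\le A_\delta+\delta^2$, and use $\eta_1\le\eta_p$.

\begin{thm}\label{thm-main}
Let Assumption~\ref{asmp-lip} hold, together with Assumption~\ref{asmp-all} or merely Assumption~\ref{asmp-one}, and let $W(0)>V(0)$. Then
\begin{equation}\label{eq-main}
\cR_\delta\ \ge\ \frac{W(0)-V(\delta)}{W(0)-V(0)}+o(\delta)
=\widetilde\cR^l_\delta+o(\delta)=\overline\cR^l_\delta+o(\delta),
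\end{equation}
where
\[
\widetilde\cR^l_\delta=\frac{W(0)-\E_{Q_\delta}[J]}{W(0)-V(0)},\qquad
\overline\cR^l_\delta=\frac{W(0)-V(0)-\delta\Upsilon}{W(0)-V(0)} .
\]
\end{thm}

Under Assumption~\ref{asmp-all}, this is Theorem 5.1 of \citet{BHJO23}. By \eqref{eq-gap}, the condition $W(0)>V(0)$ says that misclassified images have the larger mean loss. It is implicit in their theorem, whose proof ends by dividing an inequality by this gap. It cannot be dispensed with: the fractions are undefined if $W(0)=V(0)$, while if $W(0)<V(0)$ and $\Upsilon>0$ then \eqref{eq-main} contradicts $\cR_\delta\le1$.

We prove the theorem in Appendix~\ref{ap-acc}. The idea is that, as long as the conditional distributions do not move, each unit of mass transferred from $S$ to $S^c$ raises the mean loss by exactly $W(0)-C(0)$. The next proposition adds the error term.

\begin{prop}\label{prop-key}
Let $A,Q(S)\in(0,1)$, and let $\varphi$ be $K$-Lipschitz with respect to $d$, where $K>0$. Then
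\[
\Bigl|\,\E_Q[\varphi]-\E_P[\varphi]-\bigl(A-Q(S)\bigr)\bigl(\E_P[\varphi|S^c]-\E_P[\varphi|S]\bigr)\Bigr|\le K\eta_1(Q).
\]
\end{prop}

\paragraph{Why the Assumption Has to Be Weakened.}
Assumption~\ref{asmp-all} also constrains attacks which make no attempt to lower the accuracy. Some of these always move the conditional distributions by order $\delta$, as we show in Appendix~\ref{ap-void}.

\begin{prop}\label{prop-void}
For any $P$ and any Borel set $S$ with $0<P(S)<1$, there is $c>0$ such that, for every small $\delta$, some $Q\in B_\delta(P)$ has $Q(S)\in\{0,1\}$ or $\eta_1(Q)\ge c\delta$. Hence Assumption~\ref{asmp-all} is never satisfied.
\end{prop}

Read literally, the original theorem is thus true vacuously. In particular, no case of it is lost by making (a), (b) and the sign condition explicit. Vacuity does not explain \eqref{eq-main}, however, and our proof makes no use of it. The proof runs under Assumption~\ref{asmp-one}, which we now show can be satisfied.

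\section{Examples}\label{sec-ex}

\paragraph{Empirical Measures.}
Let $f$ be continuous and let $P$ have finite support, with $0<A<1$. Since $S$ is relatively open, the atoms of $P$ in $S$ lie at distance at least some $\gamma>0$ from $S^c$. For $p<\infty$, Markov's inequality gives $A-A_\delta\le(\delta/\gamma)^p$. For $p=\infty$, we have $A_\delta=A$ when $\delta<\gamma$. In both cases $A_\delta=A+o(\delta)$, so Assumption~\ref{asmp-one} holds with $Q^\star_\delta=P$.

\paragraph{Optimality of the Constant.}
Assumption~\ref{asmp-one} also allows the accuracy to drop at first order. Take $n=1$, $m=2$, $p=\infty$, $\|\cdot\|=|\cdot|$ and $f(x)=(1-x,x)$. Under $P$, let $y=1$ and let $x$ be uniform on $[0,1]$. An image with this label is correctly classified exactly when $x<1/2$, so $A_\delta\ge1/2-\delta$.

For $\delta<1/2$, let $Q^\star_\delta$ be the image of $P$ under the map which fixes $0$ and $1$, sends $1/2-\delta$ to $1/2$, and is affine in between. No point moves by more than $\delta$, we have $Q^\star_\delta(S)=1/2-\delta$, and both conditional distributions remain uniform. Thus Assumption~\ref{asmp-one} holds with both errors equal to zero.

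For $0<a<1/2$, take the ramp loss which is $0$ for $x\le1/2-a$, is $1$ for $x\ge1/2+a$, and is affine in between. Then $V(0)=1/2$, $W(0)=1-a/2$ and $\Upsilon=1$, so
\[
\cR_\delta=1-2\delta,\qquad \overline\cR^l_\delta=1-\frac{2\delta}{1-a}.
\]
As $a$ can be arbitrarily small, $\Upsilon$ cannot be replaced in the lower bound by $\lambda\Upsilon$ for any universal $\lambda<1$.

\paragraph{Failure Without the Assumption.}
Keep the last example but take $1<p<\infty$. Moving $[1/2-s,1/2)$ to the point $1/2$ is admissible when $s^{p+1}/(p+1)=\delta^p$. Hence $A-A_\delta\ge\delta^{p/(p+1)}$ for small $\delta$, and \eqref{eq-main} fails. So Assumption~\ref{asmp-one} cannot simply be deleted. For $p=2$, the same exponent appears in \citet[Proposition 3]{YL26}.

\section{Limitations and future work}

\paragraph{Limitations.}
Like the original, our bound is asymptotic and is not a certificate at a given budget. For an empirical measure, the asymptotic regime may begin only below the smallest margin in the data. Assumption~\ref{asmp-one} remains restrictive, as the last example shows.

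\paragraph{Future Work.}
Inequality \eqref{eq-finite} below holds at every budget and for every attack which leaves the accuracy in $(0,1)$. Measuring its error term on trained networks could help to explain the good numerical performance of the bound reported by \citet{BHJO23}.

\appendix

\section{Bound on Adversarial Accuracy}\label{ap-acc}

\begin{proof}[Proof of Proposition~\ref{prop-key}]
Let $c,w$ be the means of $\varphi$ given $S$ and given $S^c$ under $P$, and let $c',w'$ be the same means under $Q$. By the law of total expectation,
\[
\E_Q[\varphi]-\E_P[\varphi]=\bigl(A-Q(S)\bigr)(w-c)+Q(S)(c'-c)+Q(S^c)(w'-w).
\]
Integrating the Lipschitz inequality against any coupling of two measures $\mu,\nu$ shows that $|\E_\mu[\varphi]-\E_\nu[\varphi]|\le K\cW_1(\mu,\nu)$. Hence $|c'-c|+|w'-w|\le K\eta_1(Q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Let $Q\in B_\delta(P)$ with $0<Q(S)<1$. Since $\E_Q[J]\le V(\delta)$, Proposition~\ref{prop-key} with $\varphi=J$ gives
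\[
\bigl(A-Q(S)\bigr)\bigl(W(0)-C(0)\bigr)\le V(\delta)-V(0)+L\eta_1(Q).
\]
Dividing by the positive number \eqref{eq-gap} and rearranging, we get
\begin{equation}\label{eq-finite}
\frac{Q(S)}{A}\ \ge\ \frac{W(0)-V(\delta)-L\eta_1(Q)}{W(0)-V(0)} .
\end{equation}
The choice $Q=Q^\star_\delta$ yields the inequality in \eqref{eq-main}. The two equalities follow from Theorem~\ref{thm-sens}, which is proved next.
\end{proof}

\section{Expansion of the Adversarial Loss}\label{ap-sens}

\begin{proof}[Proof of Theorem~\ref{thm-sens}]
\emph{Lower bound.} The definition of $T$ gives $\E_P\la\nabla_xJ,T\ra=\Upsilon$. It also shows that $\|T\|$ has $L^p(P)$-norm at most $1$: use $(q-1)p=q$ if $p<\infty$, and $q=1$ if $p=\infty$. Thus $Q_\delta\in B_\delta(P)$. The quotient $(J(x_\delta,y)-J(x,y))/\delta$ is bounded in absolute value by $L\|T\|$, and by (a) and (b) it tends to $\la\nabla_xJ,T\ra$ almost surely. By dominated convergence,
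\[
V(\delta)\ge\E_{Q_\delta}[J]=V(0)+\delta\Upsilon+o(\delta).
\]

\emph{Upper bound.} For $\rho>0$, consider the slope of $J$ at scale $\rho$,
\[
g_\rho(x,y)=\sup\Bigl\{\frac{|J(x',y)-J(x,y)|}{\|x'-x\|}:\ x'\in\cX,\ 0<\|x'-x\|<\rho\Bigr\}\le L .
\]
It is measurable, since rational $x'$ suffice. By (a), as $\rho\downarrow0$ it decreases almost surely to a limit which is at most $\|\nabla_xJ\|_*$. Dominated convergence gives $\lim_{\rho\downarrow0}\|g_\rho\|_{L^q(P)}\le\Upsilon$.

Let $Q\in B_\delta(P)$ and $t>\delta$. Choose a coupling $\pi$ of $P$ and $Q$ under which $y'=y$ and $D=\|x'-x\|$ satisfies $\|D\|_{L^p(\pi)}\le t$. Pointwise,
\[
J(x',y)-J(x,y)\le g_\rho(x,y)\,D+L\,\1_{\{D\ge\rho\}}\,D .
\]
Markov's inequality gives $\pi(D\ge\rho)\le\E_\pi[D]/\rho\le t/\rho$. Applying H\"older's inequality to each term, we obtain
\[
\E_Q[J]-V(0)\le t\,\|g_\rho\|_{L^q(P)}+Lt\,(t/\rho)^{1/q}.
\]
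Let $t\downarrow\delta$, take the supremum over $Q$, and put $\rho=\sqrt\delta$. As $q<\infty$,
\[
V(\delta)-V(0)\le\delta\,\|g_{\sqrt\delta}\|_{L^q(P)}+L\,\delta^{1+1/(2q)}\le\delta\Upsilon+o(\delta).\qedhere
\]
\end{proof}

\section{The Assumption on the Whole Ball}\label{ap-void}

This appendix is not needed for Theorem~\ref{thm-main}.

\begin{proof}[Proof of Proposition~\ref{prop-void}]
Let $u$ be the first coordinate of $x$ and $e_1$ the first basis vector. We first find a polynomial $\varphi$ such that
\[
\E_P[\varphi(u)|S]=\E_P[\varphi(u)|S^c]\qquad\text{and}\qquad P(F)>0,\quad\text{where }F=\{\varphi'(u)>0\}.
\]
If $u$ is almost surely constant, take $\varphi(u)=u$. Otherwise, note that the first condition is a single homogeneous linear equation, so it has a nonzero solution $\varphi(u)=\alpha u+\beta u^2$. Then $\varphi'$ has at most one zero, so $P(\varphi'(u)\ne0)>0$, and one of $\pm\varphi$ works.

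For $v\in\{0,1\}$ let $\kappa_v=\E_P[\varphi'(u)(v-u)\1_F]$. Since $\kappa_1-\kappa_0=\E_P[\varphi'(u)\1_F]>0$, we can fix $v$ with $\kappa_v\ne0$. For $t=\delta/\|e_1\|\le1$, let $Q$ be the image of $P$ under the map which replaces $u$ by $u+t(v-u)\1_F$ and keeps the other coordinates and the label. Every point stays in the cube and moves by at most $\delta$, so $Q\in B_\delta(P)$.

The function $(x,y)\mapsto\varphi(u)$ is $K$-Lipschitz on $\cX\times\cY$ for some $K>0$. If $0<Q(S)<1$, Proposition~\ref{prop-key} and Taylor's formula give
\[
K\eta_1(Q)\ge\bigl|\E_Q[\varphi(u)]-\E_P[\varphi(u)]\bigr|=|\kappa_v|\,t+O(t^2).
\]
The claim follows with $c=|\kappa_v|/(2K\|e_1\|)$.
\end{proof}

\end{document}
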